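# Sharp accuracy limits of drift-free integral-derivative observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the smallest worst-case error with which any causal observer can estimate a multiple integral or a derivative of a noisy signal is determined, with its exact constant, as the noise level $\delta$ tends to zero. The signals form a bounded, closed, convex, symmetric and shift-invariant class. Its amplitude envelope must fall steeply and regularly at low frequencies for integrals, and at high frequencies for derivatives. This holds for every nondegenerate class defined by bounds on all integrals or on all derivatives, respectively. Two Bode integrals of the signal-to-noise ratio, a time $D$ and a frequency $B$, govern every fixed order. Under bounded noise, the optimal errors of the $m$-fold integral and the $k$th derivative are asymptotic to $\delta D^m/m!$ and $\delta(4B)^k k!/(2k)!$. Thus the best drift-free integrator is as accurate as an ordinary integrator restarted from exact values $D$ seconds earlier. The exact constants are also found for Gaussian noise with a power-law spectrum.

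## 1. Introduction

Inertial navigation, heave compensation and PID control need the integrals and derivatives of a signal $a$ in real time, while the sensor supplies only
$$y(t)=a(t)+d(t),\tag{1}$$
where $d$ is noise. An ordinary integrator accumulates the noise and drifts. If the true integrals are known to be bounded, feedback can remove the drift, but it also distorts the signal. The basic question is how accurate a drift-free observer can be.

Wang and Shirinzadeh [1] proposed a nonlinear observer that estimates integrals and derivatives together, assuming bounds on the true ones. Heave filters combine a double integrator with a high-pass filter and are tuned to balance drift against phase error [2], [3]. These works study particular structures, and do not determine the accuracy available to an arbitrary observer.

For differentiators, more is known. With one bounded higher derivative, the optimal error is a fractional power of the noise level [4]. Seeber and Haimovich [5] characterized the optimal exact differentiators through the Landau–Kolmogorov problem [6], [7]. That theory uses one bound on the signal. Oscillatory motions, including the test signal of [1], have bounded integrals and derivatives of every order.

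For band-pass signals, off-line integration and differentiation have error $O(\delta)$, by the Bohr–Favard and Bernstein inequalities [8]. This requires future measurements. Noise-free signals with a spectral gap are predictable [9], so the cost of causality depends on the noise.

Logarithmic integrals are classical in linear filtering. They occur in Bode-type constraints [10], [11], and in the Yovits–Jackson formula for the Wiener filter in white noise [12]. Optimal recovery theory reduces minimax estimation on convex classes to an extremal problem [13], [14], which then has to be solved for each class.

In this paper, that problem is solved asymptotically for all classes satisfying Assumption 1 below. Let $w(\omega)$ be the largest amplitude of a sinusoid of frequency $\omega$ in the class. For noise bounded by $\delta$, put
$$D=\frac2\pi\int_0^\infty\log^+\frac{w(\omega)}{\delta}\,\frac{d\omega}{\omega^2},\qquad B=\frac2\pi\int_0^\infty\log^+\frac{w(\omega)}{\delta}\,d\omega .\tag{2}$$
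To leading order, the class affects the optimal errors only through these two numbers. For integration, all prior knowledge of the motion is worth exactly as much as a perfect fix delayed by $D$. This holds for every fixed order of integration, under bounded noise and, with the corresponding signal-to-noise ratio, under white, flicker and random-walk noise. The lower bounds apply to all causal observers, including nonlinear and infinite-dimensional ones.

The proof reduces each class to one of two model problems, described by $e^{-Ds}$ and $e^{-B/s}$. It adapts the spectral factorization of Wiener filtering to worst-case estimation.

Section 2 gives the definitions and standard tools. Section 3 treats bounded noise and latency. Section 4 treats stochastic noise and an unknown noise level. Section 5 evaluates the limits in examples, and Section 6 concludes.

## 2. Preliminaries and background

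Transforms are written in the variable $s=i\omega$, and $\mathcal Lg$ is the Laplace transform of $g$. If $G$ is the transform of a kernel $g$, we write $G(\partial)a=g*a$ and $\|G\|_A=\int|g|$. We call $G$ causal if $g=0$ for $t<0$. The norm $\|\cdot\|$ is the supremum norm. Unless stated otherwise, limits and the sign $\sim$ refer to $\delta\to0$.

*Definition 1:* A *signal class* $\mathcal A$ is a nonempty set of continuous functions $\mathbb R\to[-h_0,h_0]$ that is convex, symmetric, shift-invariant and closed under locally uniform limits. We write $a_k=a^{(k)}$ for $k\ge0$. A signal has *bounded integrals of all orders* if there are bounded functions $a_{-1},a_{-2},\dots$ with $\dot a_j=a_{j+1}$. These functions are then unique.

*Definition 2:* For $\omega>0$, the *envelope* is
$$w(\omega)=w_0(\omega)=\max\{c\ge0:\ c\cos(\omega\,\cdot)\in\mathcal A\}.$$
For $\eta>0$, let $w_\eta(\omega)$ be the supremum of $\|a\|$ over those $a\in\mathcal A$ whose spectrum lies in the band $e^{-\eta}\omega<|\xi|<e^{\eta}\omega$.

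These functions are semicontinuous, hence measurable. Convexity and closedness have two consequences. First, $g*a\in\mathcal A$ if $a\in\mathcal A$ and $g$ is real with $\int|g|\le1$. Second, a real function with integrable transform $\hat a$ is a mixture of admissible sinusoids, and so belongs to $\mathcal A$, if
$$\frac1\pi\int_0^\infty\frac{|\hat a|}{w}\,d\omega\le1\qquad(0/0=0).\tag{3}$$

The noise is described by a profile $\delta\omega^\gamma$. For bounded noise $\gamma=0$. Define
$$u_\eta=\log^+\frac{w_\eta(\omega)}{\delta\omega^\gamma},\qquad D_\eta=\frac2\pi\int_0^\infty u_\eta\frac{d\omega}{\omega^2},\qquad B_\eta=\frac2\pi\int_0^\infty u_\eta\,d\omega,\tag{4}$$
and omit the index when $\eta=0$. The quantity to be estimated is $a_j$, in one of two cases.

- **Case I (integrals):** $j=-m\le-1$, and $x=\omega D$.
- **Case II (derivatives):** $j=k\ge0$, and $x=B/\omega$.

*Assumption 1:* In case I, all signals have bounded integrals of all orders, $0<D<\infty$ for small $\delta$, and
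$$\sup_{x\le N}\frac{w_1(\omega)}{\delta\omega^\gamma x^N}\to0\quad\text{for every }N>0,\tag{5}$$
$$\lim_{\eta\to0}\ \limsup_{\delta\to0}\ D_\eta/D=1.\tag{6}$$
In case II, the same holds with derivatives in place of integrals and $B$ in place of $D$.

*Remark 1:* In case I, condition (5) says that the signal is far below the noise at periods of order $D$ and longer. Condition (6) says that narrow-band signals and pure sinusoids give the same Bode integral. Lemma 3 verifies both conditions for the main classes.

*Proposition 1 (Carlson–Beurling [15]; Paley–Wiener [16]):* If $G$ is locally absolutely continuous on the imaginary axis and $G,G'\in L^2$, then
$$\|G\|_A^2\le\|G\|_2\,\|G'\|_2 .\tag{7}$$
If $G$ is analytic for $\operatorname{Re}s>0$ and $|G(s)|\le C/(1+|s|)$ there, then $G$ is causal.

*Proposition 2 (outer functions [16]):* Let $v\ge0$ be even and vanish on $(-P,P)$. Put
$$\mathcal D(v)=\frac1\pi\int_{\mathbb R}\frac{v(\xi)}{\xi^2}\,d\xi,\qquad \Lambda_v(p)=\frac1\pi\int_{\mathbb R}\frac{p\,v(\xi)}{p^2+\xi^2}\,d\xi,\tag{8}$$
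and suppose $\mathcal D(v)<\infty$. Then $\Lambda_v$ is analytic for $\operatorname{Re}p>0$, where its real part is the Poisson integral of $v$. In particular, $|e^{-\Lambda_v}|\le1$ there, and $|e^{-\Lambda_v(i\xi)}|=e^{-v(\xi)}$ almost everywhere.

Directly from (8), $\Lambda_v$ is also analytic for $|p|<P$, with
$$|\Lambda_v(p)-\mathcal D(v)p|\le\mathcal D(v)\frac{|p|^3}{P^2-|p|^2}.\tag{9}$$

*Proposition 3 (Bernstein; Bohr–Favard [8]):* Let $f$ be bounded. If its spectrum lies in $[-\Omega,\Omega]$, then $\|f^{(i)}\|\le\Omega^i\|f\|$. If its spectrum avoids $(-\Omega,\Omega)$, then $\|f\|\le\frac\pi2\Omega^{-i}\|f^{(i)}\|$.

## 3. Optimal integral-derivative observers

An observer is any map that forms an estimate $z(t)$ from the values of $y$ on $(-\infty,t]$. With an allowed latency $\ell\ge0$, the optimal error is
$$R_j(\delta,\ell)=\inf_{\text{observers}}\ \sup_{a\in\mathcal A,\ \|d\|\le\delta}|z(t)-a_j(t-\ell)|.\tag{10}$$
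By shift invariance, it does not depend on $t$.

*Theorem 1:* Let Assumption 1 hold with $\gamma=0$. In case I, for fixed $m\ge1$ and $0\le\theta<1$,
$$R_{-m}(\delta,\theta D)\sim\delta\,\frac{\big((1-\theta)D\big)^m}{m!}.\tag{11}$$
In case II, for fixed $k\ge0$,
$$R_k(\delta,0)\sim c_k\,\delta B^k,\qquad c_k=\frac{4^k\,k!}{(2k)!}.\tag{12}$$
Both limits are attained asymptotically by stable finite-dimensional linear observers, whose coefficients and orders depend on $\delta$.

The proof uses two lemmas, valid for every real $\gamma$ for which Assumption 1 holds. The first constructs observers, and the second constructs signals that are hard to detect.

We first normalize. Let $\tau=D$ in case I and $\tau=1/B$ in case II. Replace each signal by $a(\tau t)/(\delta\tau^{-\gamma})$. The class now depends on $\delta$, and the noise profile is $\omega^\gamma$. Errors in the original units are recovered by multiplying by $\delta\tau^{-j-\gamma}$.

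Put $n=|j|$, and let $p=s$ in case I and $p=1/s$ in case II. In both cases the right half-planes of $s$ and $p$ correspond, and $s^j=p^{-n}$. On the imaginary axis, $x=|p|$ and $x\,d/dx=\pm\omega\,d/d\omega$.

Regard $w_\eta$ and $u_\eta$ as even functions of $x$. Then $\mathcal D(u)=1$, and $\mathcal D(u_\eta)$ is the ratio in (6). By (5), $u_1=0$ for $x\le P$, where $P=P(\delta)\to\infty$. Constants $C$ below do not depend on $\delta$.

*Lemma 1:* Let $\rho>1$ and $\theta\ge0$, with $\theta=0$ in case II. Let $M$ be the transform of a real, integrable, causal kernel such that
$$e^{-\theta p}p^{-n}-M=e^{-\rho p}Q(p),\qquad |Q|+|pQ'|\le C_N|p|^{-n}(1+|p|)^{-N}\tag{13}$$
for every $N$. Here $Q$ is continuously differentiable on $\{\operatorname{Re}p\ge0,\ p\neq0\}$, and the bound holds on that set. Then for each integer $r\ge1$ there are real causal filters $H=M-\Delta$, depending on $\delta$, such that on the imaginary axis
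$$\sup\,(x+1/x)^r\big(|\Delta|+|x\,d\Delta/dx|\big)\to0,\tag{14}$$
and
$$\sup_{a\in\mathcal A}\|a_j(\cdot-\theta)-H(\partial)a\|\to0.\tag{15}$$
In particular, $\|\Delta\|_A\to0$ by (7).

*Proof:* *1) A filter that suppresses the signal.* By (6), we can fix $\eta\le1/3$ with $e^\eta\mathcal D(u_{3\eta})\le\rho$ for small $\delta$. Let $v$ be the convolution of $u_{3\eta}$, in the variable $\log x$, with a smooth probability density supported in $(-\eta,\eta)$. Then $\mathcal D(v)\le\rho$, and $v=0$ for $x\le P/2$. The bound on $\mathcal D(u_{3\eta})$ also gives $|v^{(i)}(x)|\le Cx^{1-i}$ for $i=0,1,2$.

For $l\in\mathbb Z$, let $x_l=e^{l\eta}$ and $J_l=(e^{-\eta}x_l,e^\eta x_l)$. If $x\in J_l$, every band entering the average $v(x)$ contains $J_l$. Therefore
$$w_\eta(x_l)\,e^{-v(x)}\le C(x_l+1/x_l)^{|\gamma|},\qquad x\in J_l.\tag{16}$$

Since $v$ is smooth, $\Lambda_v$ is smooth up to the axis. Moreover,
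$$|\Lambda_v'(ix)|\le C.\tag{17}$$
To see this, use an even smooth cutoff at scale $x$ to write $v=v_1+v_2$. Here $v_1$ is supported in $x/2\le|\xi|\le2x$, and $v_2=0$ for $2x/3\le|\xi|\le3x/2$. On the support of $v_2$, the $p$-derivative of $p/(p^2+\xi^2)$ at $p=ix$ is at most $C/\xi^2$ in modulus. This part contributes at most $C\mathcal D(v)$. After integration by parts, the other part is a Cauchy integral of $v_1'$. It is bounded by $C(\|v_1'\|+x\|v_1''\|)\le C$.

Define
$$S(p)=\exp\big(-\Lambda_v(p)-(\rho-\mathcal D(v))p\big).$$
Then $|S|\le1$ in the right half-plane. On the axis, $|S|=e^{-v}$ and $|S'|\le Ce^{-v}$. By (9), $S\to e^{-\rho p}$ locally uniformly in the complex plane.

*2) Removal of the singularity at $p=0$.* Let $\Pi$ be the Taylor polynomial of degree $n+r$ of $e^{-\rho p}/S$ in the variable $p/(1+p)$. Its constant term is $1$, and its other coefficients tend to zero. Put
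$$G=S\,\Pi\,Q,\qquad \Delta=(S\Pi-e^{-\rho p})Q,$$
so that $e^{-\theta p}p^{-n}-H=G$.

The function $(S\Pi-e^{-\rho p})/p^{n+r+1}$ is analytic in $|p|<1$ and tends to zero locally uniformly there. This gives (14) for $x\le1/2$. On each interval $1/2\le x\le X$, (14) follows from the convergence of $S$ and $\Pi$. For $x>X$, the expression in (14) is at most $C/X$, by (13) and (17). This proves (14).

In the right half-plane, $\Delta$ is analytic and $O(\min(|p|,1/|p|))$. Hence it is causal.

*3) The distortion of the signal.* Let $\varphi_l(x)=\varphi(\log x-l\eta)$ be a smooth partition of unity, with $\varphi_l$ compactly supported in $J_l$. By (7) and the dilation invariance of $\|\cdot\|_A$,
$$\|G\varphi_l\|_A\le C_N\,x_l^{-n}(1+x_l)^{-N}\sup_{J_l}e^{-v}.$$

The error in (15) equals $\sum_l(G\varphi_l)(\partial)a$. Indeed, put $Z=(p/(1+p))^{n+1}$. Then $a=Z(\partial)b$, where $b$ is a finite combination of $a$ and its integrals or derivatives, and is therefore bounded. The error is $(GZ)(\partial)b$, and $\sum_lGZ\varphi_l$ converges to $GZ$ in $\|\cdot\|_A$.

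The $l$th term belongs to $\|G\varphi_l\|_A\,\mathcal A$ and has its spectrum in the band $J_l$. So the error is at most
$$C_N\sum_l x_l^{-n}(1+x_l)^{-N}\,w_\eta(x_l)\sup_{J_l}e^{-v}.\tag{18}$$
Fix $N\ge|\gamma|+1$ and let $X\ge n+|\gamma|+1$. By (16), the terms with $x_l>X$ sum to at most $C/X$. The remaining sum tends to zero by (5), applied with the exponent $X$. Letting $X\to\infty$ proves (15). $\blacksquare$

*Lemma 2:* Let $\Phi(p)$ be analytic for $\operatorname{Re}p>0$, continuous up to the axis and real for $p>0$. Suppose that $|\Phi|\le C\min(|p|,1/|p|)^N$ for some $N\ge n+|\gamma|+3$. Let $f$ and $f_j$ have the transforms $e^p\Phi$ and $s^je^p\Phi$. Then there are functions $a$ and $f^\delta$, and numbers $K\to\infty$, all depending on $\delta$, such that:

i) $Ka\in\mathcal A$;

ii) $a=f^\delta$ and $a_j=f^\delta_j$ for $t\le0$;

iii) $|\hat f^\delta|\le|\Phi|$, and $f^\delta\to f$, $f^\delta_j\to f_j$ uniformly.

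*Proof:* Truncate $u$ to obtain an even, bounded, compactly supported $v$ with $0\le v\le u$ and $\mathcal D(v)\to1$. Put $S=e^{-\Lambda_v}$. Then $1/S$ is bounded and analytic in the right half-plane. On the axis, define
$$\hat f^\delta=\overline S\,\Phi,\qquad \hat a=\Big(\overline S-\frac1S\Big)\Phi=\frac{|S|^2-1}{S}\,\Phi .\tag{19}$$

Where $v=0$, we have $\hat a=0$. Elsewhere, $|\hat a|\le e^v|\Phi|\le w\,\omega^{-\gamma}|\Phi|$. The integral in (3) is thus at most $\int_{x\ge P}\omega^{-\gamma}|\Phi|\,d\omega$, which tends to zero. This proves i).

The transforms $\Phi/S$ and $s^j\Phi/S$ are causal and integrable. Their inverse transforms are continuous and vanish for $t\le0$, which proves ii).

Finally, $|S|\le1$, and $\overline S\to e^p$ pointwise on the axis by (9). Dominated convergence gives iii). $\blacksquare$

*Proof of Theorem 1:* We work in the normalized units, where $\|d\|\le1$. For any $M$ satisfying (13), Lemma 1 gives an observer with error at most $\|M\|_A+o(1)$.

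Conversely, suppose that the function $f$ of Lemma 2 satisfies $|f|\le1$ for $t\le0$. After division by $1+o(1)$, both $a$ and $-a$ are admissible and consistent with the record $y=0$ on $t\le0$. Every observer then has error at least $|f_j(-\theta)|-o(1)$. It remains to choose $M$ and $f$.

*1) Integrals, upper bound.* Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ for $t\le\rho$, and $\chi=0$ for $t\ge\rho^2$. Let $M$ have the kernel $\chi(t)(t-\theta)_+^{m-1}/(m-1)!$. Then $p^mQ$ is the Laplace transform of a function in $C_c^\infty(\mathbb R)$ supported in $[0,\infty)$, so (13) holds. Also,
$$\|M\|_A\le(\rho^2-\theta)^m/m!.$$
Let $\rho\to1$.

*2) Integrals, lower bound.* Choose $\psi\in C_c^\infty(0,\infty)$ with $0\le\psi\le1$ on $(0,1]$ and $\psi=1$ on $[\varepsilon,1]$. Choose its values on $(1,\infty)$ so that its first $N$ moments vanish. With $\Phi=\mathcal L\psi$, we obtain $f(t)=\psi(t+1)$ and
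$$f_{-m}(-\theta)\ge(1-\theta-\varepsilon)^m/m!.$$
Letting $\varepsilon\to0$ proves (11).

*3) Derivatives, upper bound.* We use the Bessel function $J_0$ and the identity
$$\int_0^\infty J_0(2\sqrt{\sigma t})\,e^{-p\sigma}d\sigma=\frac{e^{-t/p}}{p},\qquad \operatorname{Re}p>0.\tag{20}$$

For each $\varepsilon>0$, there is a real even $b\in C_c^\infty(\mathbb R)$ with $b(\xi)=\xi^{2k}$ for $|\xi|\le\sqrt\rho$ and $\|b\|_A\le\rho^{2k}+\varepsilon$. To construct it, extend $\xi^{2k}$ periodically from $[-\rho,\rho]$. After a shift by $\rho$, this is the periodic extension of $(\rho-|\xi|)^{2k}$. By convexity, its Fourier coefficients are nonnegative (Pólya's criterion), so their sum is $\rho^{2k}$. The extension of $\xi^{2k}$ is therefore the transform of a measure of total variation $\rho^{2k}$.

Multiply it by a wide, smooth, compactly supported, positive definite function equal to $1$ at $0$. Then convolve with a narrow, smooth, even probability density. Neither step increases the total variation. The result is arbitrarily close to $\xi^{2k}$ in $C^1$ near $[-\sqrt\rho,\sqrt\rho]$. By (7), correcting the difference with a fixed cutoff costs at most $\varepsilon$.

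Write $b$ as a cosine transform and substitute $2\sqrt t$ for the integration variable. This gives a kernel $g$ with
$$\int_0^\infty g(t)\cos(2\xi\sqrt t)\,dt=c_kb(\xi),\qquad \int_0^\infty|g|\le c_k(\rho^{2k}+\varepsilon).$$
Put
$$\kappa(\sigma)=\int_0^\infty g(t)J_0(2\sqrt{\sigma t})\,dt=\frac{2c_k}{\pi}\int_0^{\pi/2}b(\sqrt\sigma\sin\phi)\,d\phi.\tag{21}$$
Then $\kappa$ is smooth, and $\kappa(\sigma)=\sigma^k/k!$ for $\sigma\le\rho$. For large $\sigma$, it equals $\frac{2c_k}{\pi}\int_0^\infty b(\xi)(\sigma-\xi^2)^{-1/2}d\xi$, so $\kappa^{(i)}=O(\sigma^{-i-1/2})$.

By (20), $M(s)=\mathcal Lg(s)$ equals $p\,\mathcal L\kappa(p)$. Hence
$$p^{-k}-M=-p^{-k}\mathcal L[\kappa^{(k+1)}](p).$$
Since $\kappa^{(k+1)}$ vanishes on $[0,\rho]$, repeated integration by parts gives (13). Letting $\rho\to1$ and $\varepsilon\to0$ yields the upper bound $c_k$.

*4) Derivatives, lower bound.* Let $\beta$ be a smooth probability density compactly supported in $(1-\varepsilon,1)$. Put
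$$q(\sigma)=-\int_\sigma^1(r-\sigma)^{-1/2}\big(\sqrt r\,\beta(r)\big)'dr.$$
This function is smooth on $[0,1]$ and vanishes near $1$. The beta integral and integration by parts give
$$\int_0^1\sigma^iq(\sigma)\,d\sigma=\frac{4^i(i!)^2}{(2i)!}\int_0^1r^i\beta(r)\,dr,\qquad i\ge0.$$

Choose $\psi\in C_c^\infty(0,\infty)$ with $\psi(\sigma)=q(1-\sigma)$ on $(0,1]$ and with its first $N$ moments zero. For $\Phi=-p\,\mathcal L\psi(p)$,
$$e^p\Phi=-p\int_0^1q(\sigma)e^{p\sigma}d\sigma-p\int_0^\infty\psi(1+\sigma)e^{-p\sigma}d\sigma .$$
The two terms are analytic and $O(1/(1+|s|))$ in the left and right half-planes, respectively. Only the first contributes for $t<0$. By (20) and a comparison of power series,
$$f(-t)=\int_0^1q(\sigma)J_0(2\sqrt{\sigma t})\,d\sigma=\int_0^1\beta(r)\cos(2\sqrt{rt})\,dr,\qquad t\ge0.$$
Thus $|f|\le1$ on the past, and $f_k(0)=c_k\int r^k\beta\ge c_k(1-\varepsilon)^k$. This proves (12).

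*5) Finite dimension.* The span of the functions $t^ie^{-t}$ is dense in $L^1(0,\infty)$. In the original units, $|y|\le h_0+\delta$. For each $\delta$, we can therefore replace the observer by a stable rational filter with an arbitrarily small change in its worst-case error. $\blacksquare$

The next lemma shows that Assumption 1 requires no regularity of the individual bounds on the integrals or derivatives.

*Lemma 3:* Assumption 1 holds for every real $\gamma$ in each of the following situations.

a) All spectra lie in a closed symmetric set $E$ of positive measure, and $w(|\omega|)>0$ almost everywhere on $E$. In case I, $0\notin E$. In case II, $E$ is bounded. With $\lambda=\log(1/\delta)$, we then have, respectively,
$$D\sim\frac\lambda\pi\int_E\frac{d\omega}{\omega^2},\qquad B\sim\frac\lambda\pi|E|.\tag{22}$$

b) The class consists of all signals with $|a_i|\le h_i<\infty$ for $i\in I$. Here $I$ is an interval of integers containing $0$, unbounded below in case I and unbounded above in case II. The class is nondegenerate, meaning that it contains nonzero sinusoids of two different positive frequencies. In this situation, $w(\omega)=\inf_{i\in I}h_i\omega^{-i}$.

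*Proof:* We treat case I. The estimates for case II follow by replacing $\omega,i,\gamma$ with $1/\omega,-i,-\gamma$.

a) Bounded integrals exist because $0\notin E$. The function $w_\eta$ is at most $h_0$, and vanishes outside the set $E_\eta$ of frequencies within a factor $e^\eta$ of $E$. Dominated convergence gives (22) and
$$\limsup D_\eta/\lambda\le\frac1\pi\int_{E_\eta}\omega^{-2}d\omega.$$
Since $E$ is closed, (6) follows. Condition (5) holds because $w_1=0$ near $0$ and $D\to\infty$.

b) The function $\log w$ is concave in $\log\omega$. Hence $J=\{w>0\}$ is an interval with nonempty interior. Let $w_-$ and $w_+$ be the infima of $h_i\omega^{-i}$ over $i\le0$ and $i\ge0$. They are nondecreasing and nonincreasing, respectively. Proposition 3 gives
$$w_\eta(\omega)\le2\min\{w_-(e^\eta\omega),\,w_+(e^{-\eta}\omega)\}.\tag{23}$$
If $\inf J>0$, then $w_-$ vanishes to the left of $J$ and $w_+$ vanishes to its right. The argument of a) applies with $E=\pm\overline J$.

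Suppose that $\inf J=0$. Then $w=w_-$ near $0$. The slope of $\log(w/\omega^\gamma)$ against $\log\omega$ tends to infinity as $\omega\to0$, because $w=O(\omega^N)$ for every $N$. Let $\omega_*\to0$ be the smallest positive solution of $w=\delta\omega^\gamma$, and let $\nu\to\infty$ be the left slope at $e\omega_*$. Concavity gives
$$\omega_*D\ge\frac{2\nu}\pi\int_0^1ze^{-z}dz\to\infty,\qquad \frac{w(\omega)}{\delta\omega^\gamma}\le\Big(\frac\omega{\omega_*}\Big)^\nu\quad(\omega\le\omega_*).$$
Together with (23), these estimates prove (5).

For $\eta\le1$, they also give $u_\eta=0$ below $e^{-2}\omega_*$. By (23), $u_\eta(\omega)\le u(e^\eta\omega)+C$ on a fixed neighbourhood of $0$. The remaining frequencies contribute $O(\lambda)$, so
$$D_\eta\le e^\eta D+O(1/\omega_*)+O(\lambda).$$
Fatou's lemma gives $D/\lambda\to\infty$. This proves (6). $\blacksquare$

*Remark 2:* In [1], the observer starts from exact initial values. Knowledge of finitely many values $a_i(0)$ does not improve (11) or (12) in the long run. The signal (19), its integrals and its derivatives tend to zero at $-\infty$. After a large shift, its initial values can be cancelled by an arbitrarily small combination of admissible sinusoids.

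For signals with a spectral gap, $D$ is also the exact latency threshold for reaching the off-line order of accuracy.

*Corollary 1:* In the situation of Lemma 3 a), case I, fix $m\ge1$ and $\theta\ge0$. The error $R_{-m}(\delta,\theta D)$ has exact order $\delta\log^m(1/\delta)$ if $\theta<1$, and exact order $\delta$ if $\theta>1$.

*Proof:* The first statement follows from (11) and (22). A sinusoid of amplitude $\delta$ gives a lower bound of order $\delta$ for every latency.

Let $\theta>1$ and $\ell=\theta D$, and work in the original units. Put $D_E=\pi^{-1}\int_E\omega^{-2}d\omega$. Choose smooth even functions $v,\zeta$ with values in $[0,1]$ that vanish near $0$ and equal $1$ for large $|\omega|$. Since $E$ is closed, we can arrange that $\zeta=1$ near $E$, $v=1$ on the support of $\zeta$, and $\mathcal D(v)<\theta D_E$. Put $S=e^{-\lambda\Lambda_v(s)}$. The estimate (17) holds for this $v$.

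Near $0$, $\Lambda_v'(i\omega)$ is real, and $\Lambda_v'(0)=\mathcal D(v)$. Choose an even cutoff $\chi$, equal to $1$ near $0$, on whose support $v=0$ and $\Lambda_v'\le\theta D_E-c$ for some $c>0$.

The kernel of $F=\chi e^{-\ell s}/S$ is an oscillatory integral with phase derivative $t-\ell+\lambda\Lambda_v'(i\omega)\le t-c\lambda/2$. By integration by parts, this kernel and its derivatives are $O((\lambda+|t|)^{-N})$ for $t\le1$, for every $N$. Cut it off smoothly on $[0,1]$, and restore its first $m$ moments with fixed bump functions on $(0,1)$. This gives a causal $F_+$ such that $F-F_+$ vanishes to order $m$ at $0$ and is $O(\lambda^{-N})$ in every Schwartz seminorm.

Define
$$H=\frac{e^{-\ell s}-SF_+}{s^m}=e^{-\ell s}\frac{1-\chi}{s^m}+S\,\frac{F-F_+}{s^m}.\tag{24}$$
There is no singularity at $0$, so the first expression shows that $H$ is causal. The second expression and (7) give $\|H\|_A=O(1)$.

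On $\mathcal A$, the distortion is produced by the multiplier $\zeta SF_+/s^m$. On the support of $\zeta$, we have $F=0$, $|S|=\delta$ and $|S'|\le C\lambda\delta$. Hence this multiplier has $A$-norm $o(\delta)$, and the total error is $O(\delta)$. $\blacksquare$

## 4. Robustness analysis of optimal integral-derivative observers

Inertial sensors are usually described by power-law noise spectra. Let $d$ be centred Gaussian noise with spectral density $\delta^2|\omega|^{-\alpha}$. Precisely, the data at time $t$ are the jointly Gaussian variables $G(\partial)y(t)$, for all real integrable causal kernels with finite variance
$$\operatorname{Var}\,G(\partial)d(t)=\frac{\delta^2}{2\pi}\int_{\mathbb R}|G(i\omega)|^2|\omega|^{-\alpha}d\omega.\tag{25}$$
The values $\alpha=0,1,2$ give white, flicker and random-walk noise. For the last two, the noise has no known starting value.

Let $\widetilde R_j(\delta)$ be the infimum, over all measurable functions of these data, of the worst root-mean-square error in $a_j(t)$ over $\mathcal A$.

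*Theorem 2:* Let Assumption 1 hold with $\gamma=(1-\alpha)/2$, and define $D$ and $B$ by (4) with this $\gamma$. In case I, put $\mu=m+\alpha/2$ and $X=D$. In case II, put $\mu=k+1-\alpha/2$ and $X=B$. If $\mu>1/2$, then
$$\widetilde R_j(\delta)\sim\frac{\delta\,X^{\mu-1/2}}{\Gamma(\mu)\sqrt{2\mu-1}}.\tag{26}$$
The limit is attained asymptotically by causal linear filters. In case I, (26) remains true when an unknown constant of any size is added to the noise.

*Proof:* The normalization of Section 3 makes the spectral density $|\omega|^{-\alpha}$, and $\tau^{-j-\gamma}=X^{\mu-1/2}$. We must show that the normalized error tends to
$$V=\Big(\int_0^1\frac{\sigma^{2\mu-2}}{\Gamma(\mu)^2}\,d\sigma\Big)^{1/2}=\frac1{\Gamma(\mu)\sqrt{2\mu-1}}.$$

Any finite number of moments of a compactly supported function can be cancelled at arbitrarily small $L^2$ cost. Indeed, a bump on $[L,2L]$ that changes only the $i$th of these moments, by one, can be chosen with norm $O(L^{-i-1/2})$.

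*1) Upper bound.* Choose a function $\kappa$ of bounded support, smooth on $(0,\infty)$, equal to $\sigma^{\mu-1}/\Gamma(\mu)$ on $(0,\rho]$, and with sufficiently many vanishing moments. For $\rho$ close to $1$, we can arrange $\|\kappa\|_2\le V+\varepsilon$. Put
$$M=p^{\mu-n}\mathcal L\kappa(p).$$
Then $M$ vanishes to high order at $p=0$, and
$$p^{-n}-M=p^{\mu-n}\,\mathcal L\big[\sigma^{\mu-1}/\Gamma(\mu)-\kappa\big](p).$$
The function in brackets is smooth and vanishes on $(0,\rho]$. Integration by parts gives (13) for large $|p|$, and the vanishing of $M$ gives it for small $|p|$. By Proposition 1, $M$ has an integrable causal kernel.

In both cases, $|\omega|^{-\alpha}|d\omega|=x^{-2(\mu-n)}|dx|$. By Plancherel's theorem, the noise variance of $M$ is $\|\kappa\|_2^2$. Apply Lemma 1 with $r>|\alpha|+1$. The variance of $\Delta$ and the distortion of the signal both tend to zero. The error is therefore at most $V+\varepsilon+o(1)$.

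In case I, $H(0)=0$, so a constant offset has no effect.

*2) Lower bound.* Let $\psi\in C_c^\infty(0,\infty)$ have sufficiently many vanishing moments and $\|\psi\|_2=1$. In Lemma 2, take $\Phi=p^{-\alpha/2}\mathcal L\psi(p)$ in case I and $\Phi=-p^{1+\alpha/2}\mathcal L\psi(p)$ in case II. Changing the integration variable to $p$ gives, in both cases,
$$\frac1{2\pi}\int_{\mathbb R}|\Phi|^2|\omega|^\alpha d\omega=1,\qquad f_j(0)=\int_0^1\frac{(1-\sigma)^{\mu-1}}{\Gamma(\mu)}\psi(\sigma)\,d\sigma.$$
Such functions $\psi$ are dense in the unit sphere of $L^2(0,\infty)$. We can therefore arrange $f_j(0)\ge V-\varepsilon$.

Consider the admissible signals $\vartheta a$ with $|\vartheta|\le K$. For every causal $G$, we have $G(\partial)a(0)=G(\partial)f^\delta(0)$. By Lemma 2 iii) and the Cauchy–Schwarz inequality, its modulus is at most the standard deviation of $G(\partial)d(0)$. The data thus form a Gaussian shift model whose Fisher information about $\vartheta$ is at most $1$.

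By the van Trees inequality [17], a parameter in $[-K,K]$ with Fisher information at most $1$ has minimax mean-square error at least $(1+\pi^2/K^2)^{-1}$. The target is $\vartheta a_j(0)$. Since $K\to\infty$ and $a_j(0)\to f_j(0)$, the error is at least $V-\varepsilon-o(1)$. $\blacksquare$

*Remark 3:* In case I, (26) is the error of predicting the $m$-fold integrated noise over the horizon $D$. It is the error that would remain if the signal were known exactly up to time $t-D$ and were unrestricted afterwards. For $k=\alpha=0$, (26) is a worst-case counterpart of the Yovits–Jackson formula [12].

The filters above are tuned to $\delta$. For bounded noise, a nonlinear observer can dispense with this knowledge at no asymptotic cost. The construction is McShane's extension formula [18]. Optimal exact differentiators for one derivative bound are given in [5].

*Corollary 2:* Under the assumptions of Theorem 1, there is a causal observer with unrestricted memory, independent of $\delta$, that is exact for $d=0$ and has worst-case error $(1+o(1))R_j(\delta,0)$ for $\|d\|\le\delta$.

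*Proof:* Let $\|\cdot\|_t$ be the supremum over $(-\infty,t]$, and put
$$\phi(\delta)=2\sup\{a_j(t):a\in\mathcal A,\ \|a\|_t\le\delta/2\}.$$
This function is nonnegative, nondecreasing and concave, hence subadditive. Also, $\phi(\delta)\le2R_j(\delta/2,0)$. Define
$$z(t)=\inf_{b\in\mathcal A}\big\{b_j(t)+\phi(\|y-b\|_t)\big\}.\tag{27}$$
Taking $b=a$ gives $z\le a_j+\phi(\delta)$. For every $b\in\mathcal A$, we have $(a-b)/2\in\mathcal A$, so
$$a_j(t)-b_j(t)\le\phi(\|a-b\|_t)\le\phi(\delta)+\phi(\|y-b\|_t).$$
Hence $|z-a_j|\le\phi(\delta)$.

Halving $\delta$ increases $u$ by at most $\log2$. By (5), for each $N$ and small $\delta$,
$$D(\delta)\le D(\delta/2)\le D(\delta)+\frac{2\log2}{\pi N}D(\delta/2).$$
Thus $2R_j(\delta/2,0)\sim R_j(\delta,0)$ in case I. Condition (5) also gives $w=O(\omega^N)$ near $0$ for every $N$. Therefore $D=O(\delta^{-\varepsilon})$ for every $\varepsilon>0$, so $R_j(\delta,0)\to0$ and $\phi(0)=0$. Case II is the same, with $B$ and $1/\omega$ in place of $D$ and $\omega$. $\blacksquare$

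## 5. Computational analysis

In this section the limits are evaluated in closed form, with $\lambda=\log(1/\delta)$.

*1) Accelerometer with a band-pass signal*

Let $|a|\le h_0$, with spectrum in $\omega_0\le|\omega|\le\Omega$, where $0<\omega_0<\Omega$. By (22), for each noise model,
$$D\sim\frac{2\lambda}\pi\Big(\frac1{\omega_0}-\frac1\Omega\Big),\qquad B\sim\frac{2\lambda}\pi(\Omega-\omega_0).$$
The optimal errors, divided by $\delta$, are asymptotic to the following values.

| Noise | Position $a_{-2}$ | Velocity $a_{-1}$ | Jerk $a_1$ |
|---|---|---|---|
| Bounded | $D^2/2$ | $D$ | $2B$ |
| White | $D^{3/2}/\sqrt3$ | $D^{1/2}$ | $B^{3/2}/\sqrt3$ |
| Flicker | $2D^2/(3\sqrt\pi)$ | $\sqrt{2/\pi}\,D$ | $\sqrt{2/\pi}\,B$ |
| Random walk | $D^{5/2}/(2\sqrt5)$ | $D^{3/2}/\sqrt3$ | $B^{1/2}$ |

For comparison, the second-order observer of [1] with unit exponents has the transfer function $1/(b_2s^2+s+b_1)$. Suppose that its worst-case steady error $\epsilon$ is small. Noise-free sinusoids at the two band edges force $|b_1-b_2\omega^2|\le C\epsilon$ at both, so $b_1\le C'\epsilon$. Constant noise forces $\epsilon\ge\delta/b_1$. Hence $\epsilon\ge c\sqrt\delta$ for every tuning, while the optimal velocity error has order $\delta\log(1/\delta)$.

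*2) Signals without a spectral gap*

Let $\beta>0$, $|a|\le1$, and $|a_{-i}|\le(i/(e\beta))^{i/\beta}\omega_0^{-i}$ for all $i\ge1$. Lemma 3 b) applies, and minimizing over $i$ gives $\log w=-(\omega_0/\omega)^\beta+O(1)$. Therefore
$$D\sim\frac2{\pi\omega_0}\int_0^\infty(\lambda-z^\beta)_+\,dz=\frac{2\beta}{\pi(\beta+1)\omega_0}\,\lambda^{1+1/\beta}.$$
The value $\beta=4$ matches the low-frequency decay of the Pierson–Moskowitz wave spectrum [19]. For this class, the best position error under bounded noise is
$$R_{-2}(\delta,0)\sim\frac{32}{25\pi^2\omega_0^2}\,\delta\log^{5/2}\frac1\delta .$$

## 6. Conclusions

For signal classes satisfying Assumption 1, the optimal small-noise errors of causal integration and differentiation have been determined with exact constants. They depend on the class only through two Bode integrals. For integrals, prior knowledge of the signal acts as an exact fix delayed by $D$, under both bounded and power-law Gaussian noise.

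The results are asymptotic. They give no rate of convergence and no bound on the number of observer states. They also do not cover classes restricted only by finitely many of the bounds $h_i$.
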